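# How Many Candidate Indexes Must Be Kept? Tight Bounds on Pruning for the View and Index Selection Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integer programming (IP) models for OLAP view and index selection are made smaller by pruning each view's indexes to a list of candidates. We determine how short these lists can be if the optimal cost may grow by a factor of at most $\rho\ge1$. We use the model of Asgharzadeh Talebi, Chirkova and Fathi: fat indexes, row-count costs, and a hard storage limit. For views with $k$ attributes that answer $m$ queries, the worst-case list length is $\Theta(\Lambda)^k$, for an explicit function $\Lambda(k,m,\rho)$. For lossless pruning with $m\ge2k$, it is $\Theta(\min\{k,m/k\})^k$. For fixed $\rho>1$ and $m\ge4k$, it is $\Theta(\min\{\log(m/k),\,k/\log k\})^k$. The lower bound is unconditional for rules that ignore the queries that the view cannot answer. Unless P = NP, it also holds for all deterministic rules that run in polynomial time for each fixed $k$, even if they inspect the entire instance.

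**Keywords:** Integer programming, Combinatorial optimization, Lower bounds, Index selection, OLAP

## 1 Introduction

A data warehouse speeds up on-line analytical processing (OLAP) by storing views and indexes on those views. Since storage is limited, only some of them can be stored. A view with $k$ attributes has $k!$ fat indexes, one for each order of its attributes. An IP model with a variable for each index must therefore discard most of them in advance.

Asgharzadeh Talebi et al. (2013) give two ways to do this. Their model $IP2$ keeps one index for each source-sink path in a digraph of query intersections. It preserves the optimal cost, but it may keep all $k!$ indexes of a view that answers only $k$ queries. Their model $IPN$ keeps at most $m$ indexes for a view that answers $m$ queries. It does well in their experiments, but comes with no guarantee.

In this article we determine the trade-off between these two extremes. Logarithms are to base 2. Let $\Lambda=\Lambda(k,m,\rho)$ be the largest real number $L\ge2$ with

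$$L\le k,\qquad L\rho^{L}\le m/k,\qquad L\,(\log L)(\log\rho)\le k, \tag{1}$$

and let $\Lambda=2$ if there is none. We show that a guarantee of ratio $\rho$ requires between $(\kappa_1\Lambda)^k$ and $(\kappa_2\Lambda)^k$ candidates per view in the worst case, where $\kappa_1,\kappa_2>0$ are absolute constants. The lower bound covers two classes of rules. It holds unconditionally for *local* rules, which ignore the queries that the view cannot answer. It holds for *efficient* rules (Definition 2) unless P = NP. The rules behind $IP2$ and $IPN$ belong to both classes. Table 1 lists some cases.

| Guarantee | Workload of the view | Worst-case number of candidates |
|---|---|---|
| any $\rho\ge1$ | $m\le k$ | $2^{\Theta(m)}$ |
| $\rho=1$ | $2k\le m\le k^2$ | $\Theta(m/k)^k$ |
| $\rho=1+O(1/k)$ | $m\ge k^2$ | $\Theta(k)^k$ |
| fixed $\rho>1$ | $m=k^a$, fixed $a>1$ | $\Theta(\log k)^k$ |
| fixed $\rho>1$ | unrestricted | $\Theta(k/\log k)^k$ |

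**Table 1.** Consequences of Theorem 3 for local rules and, unless P = NP, for efficient rules.

Thus the worst-case list length of $IP2$ can be reduced by a superexponential factor when $k\le m=o(k^2)$, and only by a factor $2^{O(k)}$ when $m\ge k^2$. No rule in either class with lists as short as those of $IPN$ has a finite ratio (for efficient rules, unless P = NP).

After reviewing related work, we define the problem in Section 2. In Section 3 we construct short lists, and in Section 4 we construct views that need long ones. In Section 5 we transfer these bounds to pruning rules for the full problem. Section 6 concludes.

### 1.1 Related Work

The view lattice is due to Harinarayan et al. (1996), and the cost model to Gupta et al. (1997). The closest work is that of Asgharzadeh Talebi et al. (2013), described above. Jordan et al. (2017) use chain covers to minimize the number of indexes when each query must be a prefix of some index. That concerns the size of a solution, while we study the size of the search space. We know of no earlier bound that relates the number of candidate indexes to the approximation ratio.

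Our lists are *portfolios* in the sense of Gupta, Moondra and Singh (2025). Their general bound for nonnegative combinations of $m$ objectives has exponent $m-1$, and in our setting it exceeds the trivial bound $2^m$. Our exponent is the number of attributes. Ordering the attributes of a single index is a min-sum ordering problem; see Happach et al. (2020). Local rules resemble the composable core-sets of Indyk et al. (2014).

We borrow four ideas. Replacing a subtracted submodular function by a tight linear bound is the basis of the procedure of Narasimhan and Bilmes (2005). Rounding the sum of a point and a gradient comes from the approximation of convex bodies by Dudley (1974). Geometrically spaced checkpoints are standard for latency objectives; see Blum et al. (1994). Finally, our hardness proof uses the theorem on approximable sets of Beigel et al. (1995), Ogihara (1995), and Agrawal and Arvind (1996), which we state in Section 5.

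## 2 Preliminaries

### 2.1 Cost Model

A database $D$ is given by its raw-data view, a table. A view is a set of attributes, and $\mathrm{size}(X)$ is the number of distinct rows in the projection on $X$, with $\mathrm{size}(\emptyset)=1$. As in Asgharzadeh Talebi et al. (2013), all attributes of a query are compared with constants, and we identify the query with its set of attributes. A view $v$ can answer the queries $q\subseteq v$.

An index $\pi$ of $v$ is an order of the attributes of $v$. We treat its prefixes as sets, and write $\pi[q]$ for the longest prefix contained in $q$. Answering $q$ from $v$ costs $\mathrm{size}(v)$ without an index. With index $\pi$ it costs

$$c(q,\pi)=w(\pi[q]),\qquad\text{where } w(X)=\mathrm{size}(v)/\mathrm{size}(X).$$

The function $w$ is nonincreasing under inclusion. For a set $S$ of queries, let $c(S,\pi)=\sum_{q\in S}c(q,\pi)$ and $\mathrm{opt}(S)=\min_\pi c(S,\pi)$.

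### 2.2 Problem Statement

An instance $(D,Q,b)$ consists of a database, a set of queries, and a storage limit. A solution stores the raw-data view, some other views, and some indexes of stored views, in total space at most $b$. A view $v$ and each of its indexes take $\mathrm{size}(v)$ space each. Every query is answered by one stored view and at most one of its stored indexes. The goal is to minimize the total cost. We write $Q(v)$ for the set of queries that $v$ can answer. Throughout, $\rho\ge1$ is rational.

**Definition 1.** (Pruning rule) A *rule* assigns a list of indexes of $v$ to every instance and view $v$. It has *ratio* $\rho$ if, on every feasible instance, some solution that uses only listed indexes costs at most $\rho$ times the optimum.

**Definition 2.** (Local and efficient rules) A rule is *local* if its list for $v$ depends only on $D$, $b$, $v$ and $Q(v)$. It is *efficient* if a deterministic algorithm computes the list from $(D,Q,b)$ and $v$ in time that, for each fixed $|v|$, is polynomial in the input length.

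**Definition 3.** (Portfolio) A *single-view instance* consists of a table with attribute set $v$ and a set $Q$ of queries contained in $v$. An index $\pi$ is *$\rho$-good* for $S\subseteq Q$ if $c(S,\pi)\le\rho\,\mathrm{opt}(S)$. A *$\rho$-portfolio* is a list that contains a $\rho$-good index for every $S\subseteq Q$. We let $N_\rho(k,m)$ be the largest size of a smallest $\rho$-portfolio, over all instances with $|v|\le k$ and $|Q|\le m$.

**Observation 1.** A rule that lists a $\rho$-portfolio for $Q(v)$ at every view $v$ has ratio $\rho$.

Indeed, in an optimal solution we can replace each index by a listed index that is $\rho$-good for the queries it answers. This takes no additional space.

## 3 Short Lists of Candidate Indexes

Fix a single-view instance with $|v|\le k$ and $|Q|\le m$. The query $v$ costs 1 under every index, so we may assume $v\notin Q$.

### 3.1 Describing a Set of Queries by One Number per Attribute

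Fix $X\subseteq v$, and let $Q_X$ be the set of queries that contain $X$. In this subsection we consider only indexes with prefix $X$. The order inside $X$ does not affect the cost of a query in $Q_X$. For $S\subseteq Q_X$, let $\mathrm{opt}_X(S)$ be the least cost of such an index.

For $a\in v\setminus X$, let $W_\pi(a)=w(Y)$, where $Y$ is the set of attributes that precede $a$ in $\pi$. Then

$$c(q,\pi)=\max_{a\in v\setminus q}W_\pi(a)\qquad(q\in Q_X), \tag{2}$$

and the maximum is attained at the first attribute of $\pi$ outside $q$. Let $\mathcal Y$ be the set of nonnegative integer vectors on $v\setminus X$ with sum at most $m$. For $y\in\mathcal Y$, define

$$F_y(\pi)=c(Q_X,\pi)-\langle y,W_\pi\rangle,$$

and fix a minimizer $\pi_y$ of $F_y$.

**Lemma 1.** For every $S\subseteq Q_X$ there is $y\in\mathcal Y$ such that $c(S,\pi)\le F_y(\pi)$ for all $\pi$, and $F_y(\pi_y)=\mathrm{opt}_X(S)$.

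**Proof.** Let $\pi^*$ attain $\mathrm{opt}_X(S)$. Let $y_a$ be the number of queries in $Q_X\setminus S$ whose first missing attribute in $\pi^*$ is $a$. By (2), $c(Q_X\setminus S,\pi)\ge\langle y,W_\pi\rangle$ for all $\pi$, with equality at $\pi^*$. Hence $c(S,\pi)\le F_y(\pi)$, with equality at $\pi^*$. It follows that

$$\mathrm{opt}_X(S)\le c(S,\pi_y)\le F_y(\pi_y)\le F_y(\pi^*)=\mathrm{opt}_X(S).\qquad\square$$

For $X=\emptyset$, the indexes $\pi_y$ therefore form a 1-portfolio. We can also list one optimal index for each $S$, or list all indexes. Thus

$$N_1(k,m)\le\min\left\{\binom{m+k}{k},\ 2^m,\ k!\right\}. \tag{3}$$

**Lemma 2.** For every real $L\ge1$ there is a list of at most $e^{3k}L^{|v\setminus X|}$ indexes with prefix $X$ that contains, for every $S\subseteq Q_X$, an index of cost at most $\mathrm{opt}_X(S)+m\,w(X)/L^2$.

**Proof.** Write $W_y=W_{\pi_y}$ and $k'=|v\setminus X|$, and let

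$$\zeta_y=\frac km\,y+\frac{W_y}{w(X)}.$$

This vector is nonnegative and has sum at most $2k$. So the rounded vector $\lfloor L\zeta_y\rfloor$ takes at most $(2Lk+k')^{k'}/k'!\le e^{3k}L^{k'}$ values. For each value, list $\pi_{y'}$ for one vector $y'$ that has it.

Given $S$, take $y$ from Lemma 1, and let $y'$ be its representative. Since $F_{y'}(\pi_y)\ge F_{y'}(\pi_{y'})$,

$$\begin{aligned}
c(S,\pi_{y'})-\mathrm{opt}_X(S)&\le F_y(\pi_{y'})-F_y(\pi_y)+F_{y'}(\pi_y)-F_{y'}(\pi_{y'})\\
&=\langle y-y',\,W_y-W_{y'}\rangle\\
&\le\frac{m\,w(X)}{4k}\,\|\zeta_y-\zeta_{y'}\|_2^2 .
\end{aligned}$$

The last step applies $\alpha\beta\le(\alpha+\beta)^2/4$ in each coordinate. Finally, $\|\zeta_y-\zeta_{y'}\|_2^2\le k/L^2$. $\square$

### 3.2 Checkpoints

Let $\rho>1$ and $\varepsilon=(\rho-1)/2$. Define

$$t_0=1,\qquad z_i=1+\varepsilon t_i,\qquad u_i=\lfloor z_i\rfloor,\qquad t_{i+1}=t_i+u_i .$$

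We have $u_i\ge z_i/2$ and $1+\varepsilon/2\ge\rho^{1/4}$. Consequently,

$$t_{i+1}-1\le(1+\varepsilon)t_i,\qquad z_{i+1}\ge\rho^{1/4}z_i,\qquad z_i\ge\rho^{(i+1)/4}. \tag{4}$$

Given $S$, fix an optimal index $\pi^*$. Number the queries of $S$ so that $\pi^*[q_1]\subseteq\dots\subseteq\pi^*[q_s]$. The costs $c_j=c(q_j,\pi^*)$ are then nonincreasing. The *checkpoints* of $S$ are the sets

$$X_i=\bigcap_{t_i\le j\le s}q_j,$$

where an empty intersection is $v$. They form a chain, and $X_i$ is the intersection of $X_{i+1}$ with at most $u_i$ queries. If $t_i\le s$, then $X_i\supseteq\pi^*[q_{t_i}]$, so $w(X_i)\le c_{t_i}$.

**Lemma 3.** If $X_0,\dots,X_{I-1}$ are prefixes of $\pi$, then $\sum_j c(q_j,\pi)\le(1+\varepsilon)\sum_j c_j$, where both sums are over $j\le s$ with $j<t_I$.

**Proof.** For $t_i\le j<t_{i+1}$ with $i<I$, we have $c(q_j,\pi)\le w(X_i)\le c_{t_i}$. Fix $\theta\ge0$, and let $i<I$ be the largest integer with $t_i\le s$ and $c_{t_i}>\theta$. At most $t_{i+1}-1\le(1+\varepsilon)t_i$ terms of the first sum exceed $\theta$, while at least $t_i$ terms of the second sum do. If there is no such $i$, no term of the first sum exceeds $\theta$. Integrating over $\theta$ proves the claim. $\square$

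**Lemma 4.** Let $2\le L\le k$, $x=k/L$ and $R=\rho^L$. Suppose that $R\ge2$ and $m\le kLR$. Let $I$ be the first integer with $z_I\ge2xR$. Then for every $X\subseteq v$, at most $e^{65k}L^{|X|}$ sequences $(X_0,\dots,X_I)$ with $X_I=X$ occur as checkpoints.

**Proof.** Let $K_i$ be the maximum over $Y\subseteq v$ of $\sum_{Y'}L^{-|Y\setminus Y'|}$, where $Y'$ ranges over the intersections of $Y$ with at most $u_i$ queries. Give a sequence the weight $L^{-|X_I\setminus X_0|}$, which is at least $L^{-|X|}$. Choosing the sets in the order $X_{I-1},\dots,X_0$ shows that the total weight is at most $\prod_{i<I}K_i$. It suffices to bound this product by $e^{65k}$.

Summing over all subsets $Y'$ gives $K_i\le(1+1/L)^k\le e^x$. For a second bound, let $\gamma=2R$. Then $L^\gamma\ge L^2R$, so $m\le xL^\gamma$. For $y\ge1$, the inequality $j!\le y^j$ for $j\le y$ gives

$$\Sigma(y):=\sum_{0\le j\le y}\frac{x^j}{j!}\le\sum_{j\ge0}\frac{(xy)^j}{(j!)^2}\le e^{2\sqrt{xy}} .$$

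The sets $Y'$ with $|Y\setminus Y'|\le\gamma u_i$ contribute at most $\Sigma(\gamma u_i)$ to $K_i$. The others contribute at most $L^{-\gamma u_i}\sum_{j\le u_i}m^j/j!\le\Sigma(u_i)$. Therefore

$$\ln K_i\le\min\{x,\ 3\sqrt{\gamma xz_i}\,\}.$$

By (4) and $\rho\ge2^{1/L}$, the values $\ln K_i$ with $z_i\le x/\gamma$ sum to at most $3x/(1-2^{-1/(8L)})\le48k$. For the remaining $i<I$, the number $z_i$ lies in $(x/\gamma,\,2xR)$. The endpoints have ratio $4R^2\le\rho^{4L}$, so there are at most $1+16L$ such $i$. They contribute at most $17k$. $\square$

**Theorem 1.** There is an absolute constant $\kappa_2$ such that $N_\rho(k,m)\le(\kappa_2\Lambda)^k$ for all $k$, $m$ and $\rho$.

**Proof.** By the definition of $\Lambda$, at least one of the following cases applies.

*Case 1: $\Lambda\ge k$.* List all indexes.

*Case 2: $\Lambda<k$ and $m\le k\Lambda\rho^\Lambda$.* If $\rho^\Lambda\le2$, then (3) gives the bound $(e(2\Lambda+1))^k$. Otherwise apply Lemma 4 with $L=\Lambda$. For each sequence $(X_0,\dots,X_I)$ that occurs, take the list of Lemma 2 for $X=X_I$, and reorder $X$ so that all checkpoints are prefixes. Summing over $X$, we list at most $2^ke^{68k}\Lambda^k$ indexes.

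Consider any $S$. Lemma 3 bounds the cost of the queries $q_j$ with $j<t_I$, so we are done if $t_I>s$. Otherwise the set $S'=\{q_j:j\ge t_I\}$ lies in $Q_X$. Moving $X$ to the front of $\pi^*$ shortens no prefix $\pi^*[q]$ with $q\in S'$. Hence $\mathrm{opt}_X(S')\le\sum_{j\ge t_I}c_j$. Also, $\varepsilon t_I=z_I-1\ge xR\ge m/\Lambda^2$. The additive error in Lemma 2 is thus at most

$$\varepsilon t_I\,w(X)\le\varepsilon t_Ic_{t_I}\le\varepsilon\,\mathrm{opt}(S).$$

Some listed index therefore costs at most $(1+2\varepsilon)\,\mathrm{opt}(S)=\rho\,\mathrm{opt}(S)$.

*Case 3: $\Lambda(\log\Lambda)(\log\rho)\ge k$.* For nonempty $S$, let $I$ be the last integer with $t_I\le s$. By Lemma 3, every index with prefixes $X_0,\dots,X_I$ is $\rho$-good for $S$. We list one index for each such sequence. Since $I<s\le2^k$, there are at most $2^k$ values of $I$. For each $I\le\Lambda$ there are at most $(I+2)^k\le(2\Lambda)^k$ sequences.

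Let $I>\Lambda$. The set $X_{I-1}$ is contained in at least $u_{I-1}+1\ge\rho^{I/4}$ distinct queries. Hence

$$|v\setminus X_{I-1}|\ge\frac I4\log\rho\ge j:=\frac{Ik}{4\Lambda\log\Lambda}.$$

Choose $X_{I-1}\subseteq X_I$ first, and then the first checkpoint that contains each attribute of $X_{I-1}$. The number of sequences is at most

$$3^kI^{k-j}\le3^kI^k\Lambda^{-j}=\big(3I\,2^{-I/(4\Lambda)}\big)^k\le(12\Lambda)^k.\qquad\square$$

## 4 Views That Require Long Lists

### 4.1 A Bound for Every Ratio

**Lemma 5.** For all $r\ge1$ and $\rho$, there is a single-view instance with $r$ attributes and $r$ queries, none containing another, in which every $\rho$-portfolio has at least $\binom r{\lfloor r/2\rfloor}$ indexes.

**Proof.** Take the table $\{1,\dots,B\}^r$ with $B>\rho r$, and the queries $v\setminus\{a\}$ for $a\in v$. For each $X$ of size $\lfloor r/2\rfloor$, let $S_X=\{v\setminus\{a\}:a\notin X\}$. An index with prefix $X$ costs at most $rB^{r-|X|}$ on $S_X$. Any other index has some $a\notin X$ among its first $|X|$ attributes, and so costs at least $B^{r-|X|+1}$. Thus every such $X$ must be a prefix of a listed index. $\square$

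**Remark 1.** For $\rho\ge m$ this is exact: $N_\rho(k,m)=\binom r{\lfloor r/2\rfloor}$ with $r=\min\{k,m\}$. Indeed, for nonempty $S$ we have $\mathrm{opt}(S)\ge w(\bigcap S)$, so any index with prefix $\bigcap S$ is $m$-good. By the theorems of Sperner and Dilworth, the subsets of an $r$-set can be covered by $\binom r{\lfloor r/2\rfloor}$ chains. Apply this to the smaller of $v$ and $Q$, noting that a chain of sets $S$ gives a chain of intersections.

### 4.2 A Construction That Matches Theorem 1

Fix integers $L\ge2$, $x\ge1$ and $d\ge1$ with $\rho\le e^{d/L}$. The view has $k_0=L(x+1)+2d+2$ attributes:

- $Lx$ *items*, each of weight 2;
- $L+1$ *anchors*, of which two *end anchors* have weight $x$ and the others have weight $2x$;
- one *key* and $d$ pairs of *fillers*, all of weight 0.

Write $p(Y)$ for the total weight of $Y$. Let $T=p(v)=4Lx$ and $g(t)=(1+t/T)^d$.

An *edge* is a pair consisting of an item and an anchor. Each edge has $2^d$ queries. Each of them is obtained from $v$ by deleting both ends of the edge and one filler from every pair. There are $(L+1)Lx\,2^d$ queries in all. They have equal cardinality, so none contains another.

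**Lemma 6.** Let $M=12k_0L^22^d$. There is a table with $M2^d$ rows such that $\mathrm{size}(Y)\le e^{1/L}Mg(p(Y))$ for all $Y$, and $\mathrm{size}(Y)\ge e^{-1/L}Mg(p(Y))$ whenever $Y$ contains the key.

**Proof.** Form $M$ blocks, each with one row for every vector in $\{0,1\}^d$. The key holds the number of the block. In each block, independently assign each of the $d$ coordinates to an attribute, choosing $a$ with probability $p(a)/T$. An attribute other than the key holds the bits in the coordinates assigned to it.

If $Y$ contains the key, then $\mathrm{size}(Y)$ is a sum of $M$ independent variables in $[1,2^d]$, each with mean $g(p(Y))\ge1$. By the Chernoff bound, its relative deviation from the mean exceeds $1/(2L)$ with probability at most $2\exp(-M/(12L^22^d))=2e^{-k_0}$. There are $2^{k_0-1}$ such sets, so some table has no such deviation. Adding the key to any other set preserves its weight and does not reduce its size. $\square$

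A *layout* consists of an order $z_0,\dots,z_L$ of the anchors, with the two end anchors fixed as $z_0$ and $z_L$, and a partition of the items into sets $V_1,\dots,V_L$ of size $x$. The number of layouts is

$$(L-1)!\,\frac{(Lx)!}{(x!)^L}\ \ge\ \Big(\frac L{2e}\Big)^{L(x+1)}. \tag{5}$$

The *edges of level $\ell$* of a layout join each item of $V_\ell$ to $z_{\ell-1}$ and to $z_\ell$. A layout has $E=2Lx$ edges, and the degree of each attribute equals its weight. Number the edges $0,\dots,E-1$ in order of level. The *workload* of the layout contains $\nu_i=\lceil g(2i)\rceil\le2^d$ of the queries of edge $i$.

For an index $\pi$, let $\tau(a)$ be the total weight of the attributes that precede $a$. These integers are distinct on the items and anchors. The next lemma shows that a good index keeps the ends of an average edge close together.

**Lemma 7.** If $\pi$ is $\rho$-good for the workload $S$ of a layout, then $\sum|\tau(a)-\tau(z)|\le163\,xE$, where the sum is over the edges $\{a,z\}$ of the layout.

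**Proof.** We measure costs in units of $2^d$. Put $\theta_i=\nu_i/g(2i)$, which lies in $[1,2]$.

First consider the index that lists the key, then $z_0,V_1,z_1,\dots,V_L,z_L$, then the fillers. If edge $i$ has level $\ell$, its queries can use all attributes before $z_{\ell-1}$. These have weight at least $4x\ell-5x>2i-5x$. Since $(\ln g)'\le d/T$, Lemma 6 gives

$$\mathrm{opt}(S)\le e^{1/L}\,e^{5d/(4L)}\sum_i\theta_i. \tag{6}$$

Now consider $\pi$. Give the $p(a)$ edge ends at $a$ the *slots* $\tau(a),\dots,\tau(a)+p(a)-1$. Each slot in $\{0,\dots,T-1\}$ is used exactly once. Sort the edges by their smaller slot, and write their slots as $\alpha_i<\beta_i$, with $\alpha_0<\alpha_1<\cdots$. Every slot below $\alpha_i$ belongs to one of the $i$ earlier edges, so $\Delta_i:=2i-\alpha_i\ge0$.

A query of the edge with smaller slot $\alpha_i$ can only use a prefix of weight at most $\alpha_i$. The numbers $\nu_i$ are nondecreasing, and the numbers $1/g(\alpha_i)$ are decreasing. By Lemma 6, the rearrangement inequality, and $(\ln g)'\ge d/(2T)$ on $[0,T]$,

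$$c(S,\pi)\ge e^{-1/L}\sum_i\frac{\nu_i}{g(\alpha_i)}\ge e^{-1/L}\sum_i\theta_i\,e^{d\Delta_i/(2T)}. \tag{7}$$

Combine (6), (7) and $\rho\le e^{d/L}$. The $\theta$-weighted mean of $e^{d\Delta_i/(2T)}$ is then at most $e^{5d/L}$. By Jensen's inequality, the weighted mean of $\Delta_i$ is at most $10T/L=40x$. Since $\Delta_i\ge0$ and $1\le\theta_i\le2$, we obtain $\sum_i\Delta_i\le80xE$.

All slots together sum to $E(2E-1)$, and $\sum_i2i=E(E-1)$. Hence

$$\sum_i(\beta_i-\alpha_i)=E+2\sum_i\Delta_i\le161\,xE.$$

Each slot at $a$ lies in $[\tau(a),\tau(a)+2x)$, so replacing slots by values of $\tau$ adds at most $2xE$. $\square$

**Lemma 8.** Let $B=163$. An index is $\rho$-good for the workloads of at most $(4e^3B)^{L(x+1)}$ layouts.

**Proof.** Fix the index. Give each layout the score $\exp\big(-\sum|\tau(a)-\tau(z)|/(Bx)\big)$, summing over its edges. By Lemma 7, each layout to be counted has score at least $e^{-2Lx}$. We bound the total score of all layouts, one level at a time.

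Fix consecutive anchors $z,z'$, and let $h=|\tau(z)-\tau(z')|$. Every item $a$ satisfies

$$|\tau(a)-\tau(z)|+|\tau(a)-\tau(z')|\ge\tfrac12|\tau(a)-\tau(z)|+\tfrac12h .$$

Since the values of $\tau$ are distinct integers, $\sum_a e^{-|\tau(a)-\tau(z)|/(2Bx)}\le4Bx$. Summed over all sets of $x$ items, the factor contributed by this level is therefore at most

$$\frac{(4Bx)^x}{x!}\,e^{-h/(2B)}\le(4eB)^x\,e^{-h/(2B)} .$$

For fixed $z$, the sum of $e^{-h/(2B)}$ over $z'\ne z$ is at most $4B$. So the total score is at most $\big(4B(4eB)^x\big)^L\le(4eB)^{L(x+1)}$. Dividing by $e^{-2Lx}$ proves the lemma. $\square$

**Theorem 2.** There is an absolute constant $\kappa_1>0$ with the following property. For all $k,m\ge4$ and all $\rho$, there is a single-view instance in which every $\rho$-portfolio has at least $(\kappa_1\Lambda)^k$ indexes. It has at most $k-2$ attributes, at most $m^2$ rows, and at most $m-1$ queries, none containing another.

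**Proof.** By taking $\kappa_1$ small, we may assume that $\Lambda$ exceeds a large absolute constant. In particular, $\Lambda$ satisfies (1). Set

$$x=\Big\lceil\frac{8k}{\Lambda}\Big\rceil,\qquad d=1+\lfloor\Lambda\log\rho\rfloor,\qquad L=\Big\lfloor\frac{k-2d-4}{x+1}\Big\rfloor .$$

By (1), $d\le1+k/\log\Lambda$, so $2d+4\le k/2$. Also $x+1\le10k/\Lambda$. It follows that $\Lambda/40\le L\le\Lambda/8$ and $k_0\le k-2$.

We have $\rho^\Lambda\le2^d\le2\rho^\Lambda$. The first inequality gives $\rho\le e^{d/L}$, as the construction requires. The second gives $L2^d\le m/(4k)$. So there are at most $m/2$ queries, and at most $12k(L2^d)^2\le m^2$ rows.

By (5) and Lemma 8, a $\rho$-portfolio has at least $\big(L/(8e^4B)\big)^{L(x+1)}$ indexes. The exponent is at most $k$ and falls short of $k$ by at most $2d+4+x$. Since $(2d+4+x)\log\Lambda=O(k)$, this bound is at least $(\kappa_1\Lambda)^k$. $\square$

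## 5 Lower Bounds for Pruning Rules

A rule need not output a portfolio, since it might predict which queries will be left for a given view. We show that this prediction can be made impossible for local rules and intractable for efficient ones. We use the following published result.

**Fact** (Beigel et al. 1995; Ogihara 1995; Agrawal and Arvind 1996). Fix $h\ge1$. Suppose that a polynomial-time algorithm, given any $h$ Boolean formulas, outputs a vector in $\{0,1\}^h$ different from the vector that records which of them are satisfiable. Then P = NP.

### 5.1 Embedding a Single-View Instance

Fix $\rho$ and a single-view instance with attribute set $v_0$, $n$ rows, size function $s$, and queries $q_1,\dots,q_h$, none containing another. In this section $c$ and $\mathrm{opt}$ refer to this instance. Since it is finite, we can fix a rational $\delta\in(0,1]$ such that, for all $S$ and $\pi$,

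$$c(S,\pi)\le\rho(1+\delta)(\mathrm{opt}(S)+\delta)\quad\Longrightarrow\quad c(S,\pi)\le\rho\,\mathrm{opt}(S). \tag{8}$$

Let $G_1,\dots,G_h$ be graphs on disjoint vertex sets. Let $r_1,\dots,r_h\ge1$ be integers such that $G_i$ has a vertex cover of size $r_i$. Call $i$ *tight* if $G_i$ has no smaller cover, and let $S=\{q_i:i\text{ is tight}\}$. We build an instance $(D,Q,b)$ in which a cheap solution can answer the query corresponding to $q_i$ from another view exactly when $i$ is not tight.

*Attributes and queries.* The attributes are those of $v_0$, the vertices of all graphs, two attributes $o$ and $o'$, and attributes $e_{ij}$ for $1\le j\le r_i$. Let $K$ be their number. The workload $Q$ consists of

- the queries $\hat q_i=q_i\cup\{o\}$;
- the edges of all graphs;
- the query $v=v_0\cup\{o,o'\}$ and the queries $f_{ij}=\hat q_i\cup V(G_i)\cup\{e_{ij}\}$.

Let $F$ be the set of queries in the last group. Note that $Q(v)=\{v,\hat q_1,\dots,\hat q_h\}$.

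*Table.* Choose a prime $P$ with $4|F|<P\le8|F|$, and distinct nonzero residues $\lambda_{ij}$ modulo $P$. Let $\Gamma=\lceil2n|Q|/\delta\rceil$, and let $H$ be the least integer above both $2\rho hn\Gamma P$ and $(K+1)/\delta$.

There is a *main row* for each choice of a row of the fixed table, $\xi\in\{1,\dots,H\}$, $\eta\in\{1,\dots,\Gamma\}$, and $\alpha,\beta\in\mathbb Z_P$. In this row, the attributes of $v_0$ are copied from the chosen row. The attribute $o$ and all vertices hold $\xi$, the attribute $o'$ holds $(\eta,\alpha)$, and $e_{ij}$ holds $\alpha+\lambda_{ij}\beta$.

We add $K+1$ rows that use only new symbols. One is arbitrary, and for each attribute there is one that differs from it in that attribute only. If $\sigma(X)$ counts the projections of the main rows, then

$$\mathrm{size}(X)=\sigma(X)+|X|+1\qquad(X\ne\emptyset).$$

In particular, size is strictly increasing under inclusion. We have $\sigma(v)=nH\Gamma P$ and $\sigma(f_{ij})=s(q_i)HP$.

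*Storage limit.* We let $b$ be the size of the raw-data view plus $2\sum_{f\in F}\mathrm{size}(f)$. The whole instance can be built in time polynomial in the size of the graphs.

**Lemma 9.** On this instance, a rule of ratio $\rho$ lists an index of $v$ whose restriction to $v_0$ is $\rho$-good for $S$.

**Proof.** We first exhibit a cheap solution. Store each $f\in F$ with one index. For each $i$, let every vertex of a minimum cover of $G_i$ begin the index of some $f_{ij}$. If $i$ is not tight, let a spare index begin with $o$, and use it for $\hat q_i$. Index $v$ by $(o,\pi^*,o')$, where $\pi^*$ is optimal for $S$.

For tight $i$, the query $\hat q_i$ then costs at most $\Gamma P\,c(q_i,\pi^*)+1$. Every other query costs at most $2nP$. So the optimum is at most

$$\Gamma P\,(\mathrm{opt}(S)+\delta)\le2hn\Gamma P<H/\rho. \tag{9}$$

The rule therefore admits a solution of cost below $H$, within a factor $\rho$ of the optimum. Every query contains $o$ or a vertex, so every view that answers a query has size at least $H$. Hence this solution answers each query with an index and a nonempty prefix.

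Each $f\in F$ contains exactly one of the attributes $o'$ and $e_{ij}$, and any two of these attributes determine $(\alpha,\beta)$. Suppose that a view $X$ contains two or more members of $F$. Then $\sigma(X)\ge P\sigma(f)$ for each member $f\subseteq X$. Since $\mathrm{size}(f)\le2\sigma(f)$ and $P>4|F|$,

$$\mathrm{size}(X)>2\sum_{f\in F,\ f\subseteq X}\mathrm{size}(f).$$

In particular, an index of the raw-data view does not fit within $b$. Any other view that answers members of $F$ takes, together with an index, at least twice the sum of their sizes. Equality holds only if the view is itself a member of $F$ and has just one index. Thus, besides the raw-data view, the solution stores exactly the members of $F$, with one index each.

The edges of $G_i$ must be answered by the views $f_{ij}$. So the first attributes of their $r_i$ indexes include a vertex cover of $G_i$. If $i$ is tight, all these first attributes are vertices, and none of these indexes can serve $\hat q_i$. No view $f_{i'j}$ with $i'\ne i$ contains $\hat q_i$, because $q_i\not\subseteq q_{i'}$. Therefore $\hat q_i$ is answered by the index of $v$.

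Let $\pi$ be the restriction of that index to $v_0$. For tight $i$, the cost of $\hat q_i$ is at least

$$\frac{nH\Gamma P}{H\,s(\pi[q_i])+K+1}\ge\frac{\Gamma P\,c(q_i,\pi)}{1+\delta}.$$

Summing and comparing with (9) gives the hypothesis of (8). $\square$

### 5.2 The Trade-off

**Theorem 3.** Let $k,m\ge4$ and $r=\min\{k-2,m-1\}$. Consider views $v$ with $|v|\le k$ and $|Q(v)|\le m$.

i) Some local and efficient rule of ratio $\rho$ lists at most $\min\{2^m,(\kappa_2\Lambda)^k\}$ indexes for every such view.

ii) Every local rule of ratio $\rho$ lists at least $\max\big\{\binom r{\lfloor r/2\rfloor},(\kappa_1\Lambda)^k\big\}$ indexes for some such view of some instance.

iii) Unless P = NP, statement (ii) also holds for every efficient rule of ratio $\rho$.

In particular, the logarithm of the best possible list length is $\Theta(\min\{m,k\log\Lambda\})$.

**Proof.** For (i), compute the sizes of all subviews of $v$ and find a smallest $\rho$-portfolio by exhaustive search. Since $|Q(v)|\le2^{|v|}$, this is efficient. Now apply Observation 1, (3), and Theorem 1.

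For (ii) and (iii), embed the instance of Lemma 5 or Theorem 2, whichever gives the larger bound. The embedding adds two attributes and one query to the view, so $|v|\le k$ and $|Q(v)|\le m$.

For (ii), let every $r_i$ be 2. Let each $G_i$ be either a path or a star with three edges, on a fixed set of four vertices. The path is tight and the star is not, so every $S$ occurs. These $2^h$ instances have the same $D$, $b$ and $Q(v)$. A local rule gives them all the same list for $v$. By Lemma 9, this list restricts to a $\rho$-portfolio.

For (iii), take formulas $\varphi_1,\dots,\varphi_h$. The standard reduction to independent set gives a nonempty graph $G_i'$ and an integer $j_i\ge1$, such that $\varphi_i$ is satisfiable exactly when $G_i'$ has an independent set of size $j_i+1$. Form $G_i$ by adding $j_i$ pairwise nonadjacent vertices, each adjacent to all of $G_i'$. Put $r_i=|V(G_i')|$. Then $G_i$ has a cover of size $r_i$, and $i$ is tight exactly when $\varphi_i$ is unsatisfiable.

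Suppose that an efficient rule always lists fewer indexes than the stated bound. Build the instance, run the rule on $v$, and restrict its list to $v_0$. The result is too short to be a $\rho$-portfolio. So it has no $\rho$-good index for some set $S'$, which we find by lookup in a fixed finite table. By Lemma 9, $S'\ne S$. We have excluded one satisfiability vector in polynomial time, and the Fact gives P = NP. $\square$

**Example 1.** Take $k=6$ and $m=5$, so that $r=4$. By (ii), every local rule with a finite ratio must sometimes list at least $\binom42=6$ indexes for a view that answers at most five queries. Model $IPN$ lists at most five. Its worst-case ratio is therefore unbounded. So is that of every other local choice of $|Q(v)|$ indexes per view and, unless P = NP, every efficient choice.

**Remark 2.** The constants $\kappa_1$ and $\kappa_2$ from our proofs are far apart, so the bounds involving $\Lambda$ are asymptotic. The hard instances have attributes outside $v$, and in (iii) their number grows with the input. Thus (iii) does not cover non-local rules that take time exponential in the total number of attributes. All our bounds concern explicit lists of indexes, and do not limit IP models that represent attribute orders implicitly.

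## 6 Conclusion

We determined how far the index pruning of Asgharzadeh Talebi et al. (2013) can be improved in the worst case. Our contributions are as follows:

- We showed that $\binom{m+k}{k}$ candidates per view suffice for lossless pruning, and that $(\kappa_2\Lambda)^k$ suffice for ratio $\rho$.
- We constructed single-view instances with at most $m^2$ rows that require $(\kappa_1\Lambda)^k$ candidates. This matches the upper bound up to a constant factor in the base, uniformly in $k$, $m$ and $\rho$.
- We transferred this lower bound to the full problem, for all local rules and, unless P = NP, for all efficient rules.

Our lower bounds use the storage limit exactly. It remains open how much shorter the lists can be when the solution may exceed that limit by a constant factor.

## References

Agrawal, M., Arvind, V. (1996). Quasi-linear truth-table reductions to p-selective sets. *Theoretical Computer Science* 158.

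Asgharzadeh Talebi, Z., Chirkova, R., Fathi, Y. (2013). An integer programming approach for the view and index selection problem. *Data & Knowledge Engineering* 83.

Beigel, R., Kummer, M., Stephan, F. (1995). Approximable sets. *Information and Computation* 120.

Blum, A., Chalasani, P., Coppersmith, D., Pulleyblank, W., Raghavan, P., Sudan, M. (1994). The minimum latency problem. *STOC*.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10.

Gupta, H., Harinarayan, V., Rajaraman, A., Ullman, J. D. (1997). Index selection for OLAP. *ICDE*.

Gupta, S., Moondra, J., Singh, M. (2025). Provably small portfolios for multiobjective optimization with application to subsidized facility location. arXiv:2510.20555.

Happach, F., Hellerstein, L., Lidbetter, T. (2020). A general framework for approximating min sum ordering problems. arXiv:2004.05954.

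Harinarayan, V., Rajaraman, A., Ullman, J. D. (1996). Implementing data cubes efficiently. *SIGMOD*.

Indyk, P., Mahabadi, S., Mahdian, M., Mirrokni, V. (2014). Composable core-sets for diversity and coverage maximization. *PODS*.

Jordan, H., Scholz, B., Subotić, P. (2017). Optimal on the fly index selection in polynomial time. arXiv:1709.03685.

Narasimhan, M., Bilmes, J. (2005). A submodular-supermodular procedure with applications to discriminative structure learning. *UAI*.

Ogihara, M. (1995). Polynomial-time membership comparable sets. *SIAM Journal on Computing* 24.
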